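\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{parskip}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}

\title{On the Location of the First CART Split:\\ A Short Proof and the Exact Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A regression tree fitted to pure noise tends to split near the edge of the sample. \citet{ckt} quantified this: for $0<a<b<1$, the first split leaves between $n^a$ and $n^b$ of the $n$ observations on its left with asymptotic probability at least $(b-a)/e$. Their argument relies on a weighted strong approximation and on the Darling--Erd\H{o}s theorem. We give a proof from textbook facts that uses neither, under the same assumptions. The split falls in the tallest of a collection of independent, identically distributed cycles of Brownian motion, so its location is governed by symmetry. The argument shows that the probability converges to $(b-a)/2$, as those authors conjectured. The slow convergence of decision stumps and the inconsistency of shallow honest trees follow quickly, with improved constants.
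\end{abstract}

\section{Introduction}

Decision trees are often read one leaf at a time, for instance when a treatment effect is reported for a subgroup \citep{athey}. Such a reading is reliable only if the leaf holds enough data. \citet{ckt} showed that the CART algorithm of \citet{breiman} gives no such assurance, even when the regression function is constant. Their central result, Theorem 4.1 there, says that the first split produces a cell whose size is an arbitrarily small power of the sample size with non-vanishing probability. Their lower bounds for stumps and for deeper trees are both derived from it.

In this paper, we give a simpler proof of that theorem. The existing argument locates the maximizer of the splitting criterion through the limit distribution of its maximum over several ranges. We never need that distribution, or even the order of magnitude of the maximum. We cut the criterion into pieces that are asymptotically independent copies of one another, and use the fact that each piece is equally likely to be the tallest. This also yields the exact limiting probability.

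To fix notation, let $\{(y_i,x_i): i=1,\dots,n\}$ be a random sample from the regression model
\begin{equation}\label{eq:model}
y_i=\mu(x_i)+\varepsilon_i,\qquad \EE[\varepsilon_i\mid x_i]=0,
\end{equation}
with a single covariate, as in the theorem we reprove. CART divides a node $\mathrm{t}$ by minimizing
\begin{equation}\label{eq:sse}
\sum_{x_i\in\mathrm{t}}\big(y_i-\beta_1\Ind(x_i\le s)-\beta_2\Ind(x_i>s)\big)^2
\end{equation}
over $(\beta_1,\beta_2,s)$. It treats the two children in the same way until a prescribed depth is reached, stopping early at nodes whose responses are all equal. The fitted value on a leaf is the average response there.

\section{Constant Regression Model}

We keep the hypotheses of \citet{ckt}, including their moment condition.

\begin{assumption}[Location Model]\label{ass}
In \eqref{eq:model}:
\begin{enumerate}
\item the regression function equals a constant $\mu$;
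\item $x_i$ is continuously distributed and independent of $\varepsilon_i$;
\item $\sigma^2=\EE[\varepsilon_i^2]$ is positive, and $\EE[\varepsilon_i^2\log\log(|\varepsilon_i|+1)]$ is finite.
\end{enumerate}
\end{assumption}

Only the ranks of the covariates matter to CART, so we take $x_i$ to be uniform on $\mathcal{X}=[0,1]$. We label the sample so that $x_1<\dots<x_n$. By independence, the relabeled errors are still i.i.d.

\section{Decision Stumps}

Write $S_k=\varepsilon_1+\dots+\varepsilon_k$. Splitting the root at $s=x_k$ lowers the sum of squares by
\begin{equation}\label{eq:gain}
G_k=\frac{S_k^2}{k}+\frac{(S_n-S_k)^2}{n-k}-\frac{S_n^2}{n},\qquad 1\le k<n.
\end{equation}
The \emph{split index} $\hat\imath$ is a maximizer of $G_k$, chosen among tied indices by any fixed rule. The smaller child contains $\nu=\min\{\hat\imath,\,n-\hat\imath\}$ observations.

\begin{theorem}\label{thm:split}
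Under Assumption \ref{ass}, for all $0<a<b<1$,
\[
\lim_{n\to\infty}\PP\big(n^a\le\hat\imath\le n^b\big)
=\lim_{n\to\infty}\PP\big(n-n^b\le\hat\imath\le n-n^a\big)=\frac{b-a}{2}.
\]
In particular, $\log(\nu)/\log(n)$ converges in distribution to the uniform law on $[0,1]$.
\end{theorem}

\begin{remark}
Since $1/2>1/e$, this contains Theorem 4.1 of \citet{ckt}. It also proves the conjecture in their Remark 1.
\end{remark}

The proof, in Appendix \ref{app:stumps}, rests on two observations. First, Skorokhod's embedding writes $S_k=W(T_k)$ for a Brownian motion $W$ and stopping times $T_k\approx k$. We compare $S_k^2/k$ with $V(t)=W(t)^2/t$ at the \emph{random} time $T_k$ instead of at time $k$. The two then differ only by the factor $T_k/k$, which a law of large numbers controls. The change of clock is harmless, because we want the maximizer only on a logarithmic scale.

Second, $V$ starts afresh at its zeros. On the logarithmic scale, its path is a string of i.i.d.\ cycles. The two halves of the sample supply about equally many cycles, and asymptotically a fraction $(b-a)/2$ of them all lie between $n^a$ and $n^b$ on the left. The tallest cycle is uniformly distributed among them. Its lead over the others does not shrink with $n$, so a vanishing approximation error does not change the winner.

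\subsection{Convergence Rates}

Let $\hat\mu(x)$ be the output of the stump, whose cells are $[0,x_{\hat\imath}]$ and $(x_{\hat\imath},1]$.

\begin{theorem}\label{thm:rates}
Let Assumption \ref{ass} hold, and fix $0<a<b<1$ and $C>0$. Then
\begin{align}
\liminf_{n\to\infty}\ \PP\Big(\sup_{x\in\mathcal{X}}|\hat\mu(x)-\mu|\ge C\sigma n^{-b/2}\sqrt{\log\log(n)}\Big)&\ge b,\label{eq:sup}\\
\liminf_{n\to\infty}\ \inf_{x\in\mathcal{X}_n}\PP\Big(|\hat\mu(x)-\mu|\ge C\sigma n^{-b/2}\sqrt{\log\log(n)}\Big)&\ge\frac{b-a}{2},\label{eq:point}
\end{align}
where $\mathcal{X}_n=[0,Cn^{a-1}]\cup[1-Cn^{a-1},1]$.
\end{theorem}

The case $C=2$ implies Theorem 4.2 of \citet{ckt}, where the right-hand sides are $2b/e$ and $(b-a)/e$.

\subsection{Past Work}

That $\nu/n\to0$ in probability is the classical \emph{end-cut preference}; see \citet[Theorem 11.1]{breiman} and \citet[Theorem 4]{ishwaran}. Step 2 of our proof is the usual argument for it.

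The closest work is \citet{ckt}. Their proof takes a Brownian bridge approximation of the maximum of \eqref{eq:gain} from \citet[Equation A.4.37]{csorgo} and asserts a version for restricted ranges of $k$. It passes to an Ornstein--Uhlenbeck process, joins two disjoint time intervals into one, applies the limit theorem of \citet{darling} twice, and optimizes over a threshold. None of these steps is needed below. The idea that the answer should come from the uniform location of the maximum of a stationary process is theirs. They give it as a heuristic, noting that they have not justified ignoring the approximation error.

One point about their constant deserves mention. For a window of length $c\log(n)$ they use the limit $\exp(-c^2e^{-z})$, whereas the exponent should be linear in $c$; compare \citet[Equation 3.2]{kl}. With $\exp(-ce^{-z})$, the same optimization gives $(b-a)/(2e)$. Theorem \ref{thm:split} confirms that the bound they state is nevertheless true.

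\citet{cky} extend the lower bounds to several covariates and to causal splitting rules, for subexponential errors. They use high-dimensional central limit theorems, Gaussian comparison inequalities and strong approximation. They also report an error in \citet{eicker}, one of the references given for the limit above. \citet[Theorem 7.2]{xu} extend their result to weak signals. We do not treat those settings. We are not aware of an earlier proof of the exact limit.

Our tools have a long history. The reduction of the maximum of a diffusion to a maximum over i.i.d.\ cycles goes back at least to \citet{berman}. \citet{kls} and \citet{kl} use it to derive the Darling--Erd\H{o}s law for the Ornstein--Uhlenbeck process, and the latter paper also exploits the exchangeability of the cycles. Lemma \ref{lem:cycles} is a form of this decomposition that avoids local time. For embedding methods in the study of normalized sums, see \citet{shorack}, who assumes $2+\delta$ moments, and \citet{em}. Under the present moment condition, the customary tool is the strong invariance principle of \citet{einmahl}. Lemma \ref{lem:embed}, which we prove in full, takes its place.

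\section{Inconsistency with Deeper Trees}

For deeper trees, \citet{ckt} introduced the following honest variant of CART.

\begin{definition}[CART+]
The covariates are held fixed. A new, independent set of responses is drawn from \eqref{eq:model} for each level of the tree, and the nodes at that level are split according to \eqref{eq:sse}. One more set is drawn to form the leaf averages. We write $\tilde\mu_K(x)$ for the output of the maximal tree of depth $K$.
\end{definition}

\begin{theorem}\label{thm:deep}
Let Assumption \ref{ass} hold, and let $\liminf_{n\to\infty}K_n/\log\log(n)>1$. Then, for some $C>0$,
\[
\liminf_{n\to\infty}\ \PP\Big(\sup_{x\in\mathcal{X}}|\tilde\mu_{K_n}(x)-\mu|>C\Big)>0.
\]
\end{theorem}

This is their Theorem 5.2 with an explicit depth. Their condition $K_n\gtrsim\log\log(n)$ enters their proof with a constant larger than one. The constant one here has a simple source: by Theorem \ref{thm:split}, passing to the smaller child lowers the iterated logarithm of the node size by approximately a standard exponential variable.

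\section{Conclusion}

Under a constant regression function, the size of the smaller cell created by CART is asymptotically uniform on the logarithmic scale. The reason is that all scales have an equal chance of producing the largest gain, and this can be proved without finding how large that gain is. The poor uniform accuracy of stumps and of shallow honest trees is a direct consequence.

\appendix

\section{Proofs}

We normalize so that $\mu=0$ and $\sigma=1$. Throughout, $W$ is a standard Brownian motion and
\[
V(t)=\frac{W(t)^2}{t},\qquad \ell(x)=\log\log(x+e^e).
\]
The function $\ell$ increases from $\ell(0)=1$, and satisfies $\ell(2x)\le2\ell(x)$ and $\ell(x^r)\le3\ell(x)$ for $1\le r\le4$. The moment condition says that $\EE[\varepsilon_i^2\ell(|\varepsilon_i|)]<\infty$.

We use the strong law of large numbers, the inequalities of Doob and Hoeffding, and basic properties of Brownian motion. These include the law of the iterated logarithm, $\limsup_{t\to\infty}V(t)/\ell(t)=2$ a.s. We also use Skorokhod's theorem \citep[Section 37]{billingsley}: \emph{every distribution with mean zero and variance one is the distribution of $W(\tau)$ for some stopping time $\tau$ of $W$ with $\EE[\tau]=1$.}

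\subsection{Decision Stumps}\label{app:stumps}

Let $\theta_0$ be the first zero of $V$ after time $1$. Starting from $\theta_{j-1}$, wait until $V$ reaches $1$, and let $\theta_j$ be the next zero. We call $I_j=[\theta_{j-1},\theta_j]$ the $j$-th \emph{cycle} and $H_j=\max_{I_j}V\ge1$ its \emph{height}.

\begin{lemma}\label{lem:cycles}
There is a constant $c\in(0,\infty)$ such that $\log(\theta_j)/j\to c$ a.s. The heights are i.i.d.\ with a continuous distribution, and
\begin{equation}\label{eq:tail}
\PP(H_1>v+\eta)\ge e^{-\eta}\,\PP(H_1>v),\qquad v\ge1,\ \eta>0.
\end{equation}
\end{lemma}

\begin{proof}
By the strong Markov property and scaling, $V(\theta_{j-1}(1+u))=B(u)^2/(1+u)$ for a Brownian motion $B$ independent of the path up to $\theta_{j-1}$. Hence the pairs $(\theta_j/\theta_{j-1},H_j)$ are i.i.d., and the first claim follows once $c=\EE[\log(\theta_1/\theta_0)]$ is shown to be finite. Let $Z$ be standard normal. Given the path up to time $t$, we have $V(2t)>1$ with probability at least $\PP(Z>\sqrt2)$. So the number of doublings of time needed to reach level $1$ has a geometric tail. Once $V(t)=1$, the next zero is distributed as $t(1+Z^{-2})$ by the reflection principle, and $\EE[\log(1+Z^{-2})]<\infty$. Thus $c<\infty$.

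The odd function $h(z)=\int_0^ze^{u^2/2}\,du$ satisfies $h''(z)=zh'(z)$, so $h(W(t)/\sqrt t)$ is a local martingale by It\^o's formula. Start it when $V$ reaches $1$ and stop it when $V$ hits $0$ or $v$. Optional stopping gives $\PP(H_1\ge v)=h(1)/h(\sqrt v)$ for $v\ge1$, which is a continuous distribution. Finally,
\[
h(\sqrt v)=\sqrt v\cdot\int_0^1e^{vu^2/2}\,du,
\]
and replacing $v$ by $v+\eta$ multiplies each factor by at most $e^{\eta/2}$.
\end{proof}

The moment condition enters through a law of large numbers, proved by a standard truncation.

\begin{lemma}\label{lem:lln}
If $\xi_1,\xi_2,\dots\ge0$ are i.i.d.\ with $\EE[\xi_1\ell(\xi_1)]<\infty$, then $\sum_{i\le k}\xi_i=k\,\EE[\xi_1]+o(k/\ell(k))$ a.s. In particular, $\xi_k=o(k/\ell(k))$ a.s.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, $\sum_{i\le k}\xi_i\Ind(\xi_i\le k^{1/4})$ is within $k^{7/8}$ of its mean except with probability at most $2\exp(-2k^{1/4})$, which is summable. In the remaining terms $\ell(k)\le3\ell(\xi_i)$, so for $k\ge M^4$,
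\[
\frac{\ell(k)}{k}\sum_{i\le k}\xi_i\Ind(\xi_i>k^{1/4})\le\frac3k\sum_{i\le k}\xi_i\ell(\xi_i)\Ind(\xi_i>M).
\]
The mean and the almost sure limit of the right side both equal $3\,\EE[\xi_1\ell(\xi_1)\Ind(\xi_1>M)]$, which vanishes as $M\to\infty$. So the left side tends to zero a.s.\ and in mean.
\end{proof}

\begin{lemma}\label{lem:embed}
There are stopping times $0=T_0\le T_1\le\cdots$ such that the increments $W(T_k)-W(T_{k-1})$ are i.i.d.\ copies of $\varepsilon_1$ and, almost surely, $T_k/k\to1$ and
\[
\sup_{T_{k-1}\le t\le T_k}\bigg|\frac{W(T_k)^2}{k}-V(t)\bigg|\to0.
\]
\end{lemma}

\begin{proof}
Let $\tau$ be a Skorokhod stopping time for the error distribution, and put $\varepsilon=W(\tau)$. Obtain $T_k$ by applying the same rule to the Brownian motion restarted at $T_{k-1}$. The successive pieces of path are i.i.d. Let $R_k=\max_{T_{k-1}\le t\le T_k}|W(t)-W(T_{k-1})|$. We check that Lemma \ref{lem:lln} applies to $T_k-T_{k-1}$ and to $R_k^2$.

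Since $\EE[W(\tau\wedge t)^2]=\EE[\tau\wedge t]$, we have
\[
\EE[(\tau-t)_+]=\EE[\varepsilon^2-W(\tau\wedge t)^2]\le\EE[\varepsilon^2\Ind(\tau>t)].
\]
Integrate against $d\ell(t)$, add $\EE[\tau]=\EE[\varepsilon^2]$, and then distinguish $\tau\le\varepsilon^4$ from $\tau>\varepsilon^4$:
\[
\EE\bigg[\int_0^\tau\ell(t)\,dt\bigg]\le\EE[\varepsilon^2\ell(\tau)]\le\EE[\varepsilon^2\ell(\varepsilon^4)]+\EE[\sqrt\tau\,\ell(\tau)]<\infty.
\]
As $\int_0^x\ell\ge x\ell(x)/4$, this gives $\EE[\tau\ell(\tau)]<\infty$. Next, $\psi(x)=\int_0^{|x|}\sqrt{\ell(u)}\,du$ is convex, and $\psi(x)^2$ is within constant factors of $x^2\ell(x^2)$. The martingale $W(\tau\wedge t)$ is bounded in $L^2$ with limit $\varepsilon$, so the inequalities of Jensen and Doob give $\EE[\psi(R_1)^2]\le4\,\EE[\psi(\varepsilon)^2]<\infty$.

Lemma \ref{lem:lln} now shows that, almost surely and uniformly over $t\in[T_{k-1},T_k]$,
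\[
t=k+o\big(k/\ell(k)\big),\qquad W(T_k)-W(t)=o\big(\sqrt{k/\ell(k)}\,\big).
\]
Also $W(t)=O(\sqrt{k\ell(k)})$ there, by the law of the iterated logarithm. Both terms on the right of
\[
\frac{W(T_k)^2}{k}-V(t)=\frac{(W(T_k)-W(t))(W(T_k)+W(t))}{k}+V(t)\,\frac{t-k}{k}
\]
therefore tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
Take two independent copies of the embedding in Lemma \ref{lem:embed}, marking the second with primes. Realize the errors so that
\[
S_k=W(T_k),\qquad S_n-S_{n-k}=W'(T_k'),\qquad k\le n/2,
\]
drawing the middle error independently if $n$ is odd. Reversing the sample exchanges $G_k$ with $G_{n-k}$ and $W$ with $W'$. Each statement about the left half therefore has a mirror image on the right.

\emph{Step 1: The gain follows $V$.} By \eqref{eq:gain},
\[
G_k-\frac{S_k^2}{k}=\frac{S_k^2-2S_kS_n+(k/n)S_n^2}{n-k}.
\]
Doob's inequality, $\EE[\max_{k\le m}S_k^2]\le4m$, and the Cauchy--Schwarz inequality yield
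\begin{equation}\label{eq:remainder}
\EE\bigg[\max_{k\le\delta n}\Big|G_k-\frac{S_k^2}{k}\Big|\bigg]\le2\big(4\delta+4\sqrt\delta+\delta\big)\le18\sqrt\delta,\qquad0<\delta\le1/2.
\end{equation}
Let $\kappa$ be any random index with $\kappa\to\infty$ and $\kappa/n\to0$ in probability. Since $\delta$ is arbitrary, \eqref{eq:remainder} and Lemma \ref{lem:embed} give
\begin{equation}\label{eq:follow}
\sup_{T_{\kappa-1}\le t\le T_\kappa}|G_\kappa-V(t)|=o_P(1).
\end{equation}

\emph{Step 2: The index $\nu$ is of this kind.} Since $\limsup_{t\to\infty}V(t)=\infty$, Lemma \ref{lem:embed} gives $\max_{k\le n/2}S_k^2/k\to\infty$. Hence $G_{\hat\imath}\to\infty$ in probability, by \eqref{eq:remainder} with $\delta=1/2$. For fixed $\delta$, on the other hand, the maximum of $S_k^2/k$ over the ranges $k\le1/\delta$ and $\delta n\le k\le n/2$ is $O_P(1)$ by Doob's inequality. The same is then true of $G_k$ and of $G_{n-k}$, so $\PP(1/\delta<\nu<\delta n)\to1$.

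Mark the time $T_\nu$ on the path $V$ if $\hat\imath\le n/2$, and the time $T'_\nu$ on the path $V'$ otherwise. Let $\hat V$ be the value of the path at the marked time. By \eqref{eq:follow} and its mirror image, $\hat V=G_{\hat\imath}+o_P(1)$.

\emph{Step 3: The tallest cycle is uniform.} Fix $0<\eta<(b-a)/2$ and put
\[
L=\log(n)/c,\qquad N=\lceil(1+\eta)L\rceil,\qquad\mathcal{J}=\{j:(a+\eta)L\le j\le(b-\eta)L\}.
\]
Consider the first $N$ cycles of $V$ and the first $N$ cycles of $V'$. Each is the tallest of the $2N$ with probability $1/(2N)$. Condition on the largest of the other heights and apply \eqref{eq:tail}: each cycle exceeds all the others by more than $\eta$ with probability at least $e^{-\eta}/(2N)$. Let $A_n$ be the event that a cycle $I_j$ of $V$ with $j\in\mathcal{J}$ does so. Then
\begin{equation}\label{eq:winner}
\PP(A_n)\ge e^{-\eta}\,\frac{|\mathcal{J}|}{2N}\longrightarrow e^{-\eta}\,\frac{b-a-2\eta}{2(1+\eta)}.
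\end{equation}

\emph{Step 4: The split falls in that cycle.} Let $J$ maximize $H_j$ over $j\in\mathcal{J}$. Because $\log(\theta_j)/j\to c$, $T_k/k\to1$ and $\nu\to\infty$, the following hold with probability tending to one:
\begin{enumerate}
\item[(i)] the marked time lies in one of the $2N$ cycles;
\item[(ii)] every $k$ for which $[T_{k-1},T_k]$ meets $I_J$ satisfies $n^a\le k\le n^b$.
\end{enumerate}
Choose $\kappa$ so that $[T_{\kappa-1},T_\kappa]$ contains a highest point of $I_J$. By (ii), \eqref{eq:follow} applies to $\kappa$, and so
\[
\hat V=G_{\hat\imath}+o_P(1)\ge G_\kappa+o_P(1)=H_J+o_P(1).
\]
Thus $\hat V>H_J-\eta$ with probability tending to one. On $A_n$, the only one of the $2N$ cycles that rises this high is $I_J$. Outside an event of vanishing probability, $A_n$ and (i) therefore force $\hat\imath\le n/2$ and $T_{\hat\imath}\in I_J$, and then (ii) gives $n^a\le\hat\imath\le n^b$. Letting $\eta\downarrow0$ in \eqref{eq:winner}, we obtain
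\[
\liminf_{n\to\infty}\PP(n^a\le\hat\imath\le n^b)\ge\frac{b-a}{2},
\]
and likewise for $n-\hat\imath$.

These lower bounds exhaust the total mass, so they are limits. Indeed, for small $\delta>0$ and large $n$, the events $n^\delta\le\hat\imath\le n^{a-\delta}$, $n^{b+\delta}\le\hat\imath\le n^{1-\delta}$ and $n^\delta\le n-\hat\imath\le n^{1-\delta}$ are disjoint from each other and from $n^a\le\hat\imath\le n^b$. Their lower bounds sum to $1-(b-a)/2-3\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Let $\bar y$ be the average over the smaller cell. By \eqref{eq:remainder} and Step 2, $\nu\bar y^2=G_{\hat\imath}+O_P(1)\to\infty$ in probability. Take $a<a'<b'<b$. Outside an event of vanishing probability, $\nu\le n^{b'}$ implies
\[
|\bar y|\ge n^{-b'/2}\ge Cn^{-b/2}\sqrt{\log\log(n)}.
\]
Since $\PP(\nu\le n^{b'})\to b'$, letting $b'\uparrow b$ proves \eqref{eq:sup}.

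By Markov's inequality, $[0,Cn^{a-1}]$ contains fewer than $n^{a'}$ covariates with probability tending to one. When it does and $n^{a'}\le\hat\imath\le n^{b'}$, the stump equals $\bar y$ on this whole interval. The latter event has limiting probability $(b'-a')/2$. The right endpoint is treated in the same way. Letting $a'\downarrow a$ and $b'\uparrow b$ proves \eqref{eq:point}.
\end{proof}

\subsection{Inconsistency with Deeper Trees}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
Write $K=K_n$, and choose $\gamma\in(0,1)$ and $\delta>0$ so that $\ell(n)/(\gamma K)\le1-2\delta$ for large $n$. Let $\nu_m$ denote $\nu$ for a sample of size $m$. By Theorem \ref{thm:split}, the nonnegative variables $\ell(m)-\ell(\nu_m)$ converge in distribution to a standard exponential. By Fatou's lemma, if $M$ is large enough, their means are at least $\gamma$ for all $m>M$.

Suppose first that every node with two or more observations is split, even if its responses are all equal. Descend from the root, always entering a smaller child, and let $n_k$ be the node size at depth $k$, with singletons left unchanged. The responses are redrawn at each level, so given the past and $n_k=m\ge2$, the size $n_{k+1}$ is distributed as $\nu_m$. Hence
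\[
\ell(n)\ge\sum_{k<K}\EE[\ell(n_k)-\ell(n_{k+1})]\ge\gamma\sum_{k<K}\PP(n_k>M)\ge\gamma K\,\PP(n_K>M),
\]
and $\PP(n_K\le M)\ge2\delta$ for large $n$.

We now restore early stopping. A node of size $m$ has equal responses with probability at most $\rho^{m-1}$, where $\rho=\sup_z\PP(\varepsilon_1=z)<1$. Sizes above $1$ strictly decrease along the path. So the path is stopped at a size above $M$ with probability at most $\sum_{m>M}\rho^{m-1}$, which we make smaller than $\delta$ by enlarging $M$. The actual tree thus has a leaf with at most $M$ observations with probability at least $\delta$.

Choose $C>0$ with $q=\PP(\varepsilon_1>C)>0$. The responses averaged in that leaf are independent of the partition, so they all exceed $C$ with conditional probability at least $q^M$. The probability in the theorem is therefore at least $\delta q^M$ for large $n$.
\end{proof}

\begin{thebibliography}{99}

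\bibitem[Athey and Imbens(2016)]{athey}
S.~Athey and G.~Imbens. Recursive partitioning for heterogeneous causal effects. \emph{Proceedings of the National Academy of Sciences}, 113:7353--7360, 2016.

\bibitem[Berman(1964)]{berman}
S.~M. Berman. Limiting distribution of the maximum of a diffusion process. \emph{Annals of Mathematical Statistics}, 35:319--329, 1964.

\bibitem[Billingsley(1995)]{billingsley}
P.~Billingsley. \emph{Probability and Measure}. Wiley, third edition, 1995.

\bibitem[Breiman et~al.(1984)]{breiman}
L.~Breiman, J.~H. Friedman, R.~A. Olshen, and C.~J. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem[Cattaneo et~al.(2022)]{ckt}
M.~D. Cattaneo, J.~M. Klusowski, and P.~M. Tian. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805, 2022.

\bibitem[Cattaneo et~al.(2026)]{cky}
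M.~D. Cattaneo, J.~M. Klusowski, and R.~Yu. Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381, version of June 2026.

\bibitem[Cs\"org\H{o} and Horv\'ath(1997)]{csorgo}
M.~Cs\"org\H{o} and L.~Horv\'ath. \emph{Limit Theorems in Change-Point Analysis}. Wiley, 1997.

\bibitem[Darling and Erd\H{o}s(1956)]{darling}
D.~A. Darling and P.~Erd\H{o}s. A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Mathematical Journal}, 23:143--155, 1956.

\bibitem[Eicker(1979)]{eicker}
F.~Eicker. The asymptotic distribution of the suprema of the standardized empirical processes. \emph{Annals of Statistics}, 7:116--138, 1979.

\bibitem[Einmahl(1987)]{einmahl}
U.~Einmahl. Strong invariance principles for partial sums of independent random vectors. \emph{Annals of Probability}, 15:1419--1440, 1987.

\bibitem[Einmahl and Mason(1989)]{em}
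U.~Einmahl and D.~M. Mason. Darling--Erd\H{o}s theorems for martingales. \emph{Journal of Theoretical Probability}, 2:437--460, 1989.

\bibitem[Ishwaran(2015)]{ishwaran}
H.~Ishwaran. The effect of splitting on random forests. \emph{Machine Learning}, 99:75--118, 2015.

\bibitem[Khoshnevisan and Levin(2005)]{kl}
D.~Khoshnevisan and D.~A. Levin. A coupling, and the Darling--Erd\H{o}s conjectures. arXiv:math/0511429, 2005.

\bibitem[Khoshnevisan et~al.(2005)]{kls}
D.~Khoshnevisan, D.~A. Levin, and Z.~Shi. An extreme-value analysis of the LIL for Brownian motion. \emph{Electronic Communications in Probability}, 10:196--206, 2005.

\bibitem[Shorack(1979)]{shorack}
G.~R. Shorack. Extension of the Darling and Erd\H{o}s theorem on the maximum of normalized sums. \emph{Annals of Probability}, 7:1092--1096, 1979.

\bibitem[Xu et~al.(2026)]{xu}
Z.~Xu, Y.~Cai, and Y.~S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.

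\end{thebibliography}

\end{document}
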